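# How far from convex is a Bernstein density with convex weights?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A Bernstein density on an interval is convex whenever its mixing weights are, but this fails on a cube of dimension $d\ge2$. We ask how large the failure can be without smoothness assumptions. For weights given by a convex Lipschitz function, we determine the most negative possible eigenvalue of the Hessian, up to constants depending only on $d$, at every point and for every order $(k_1,\ldots,k_d)$ with entries at least three. Large orders alone do not restore convexity. As $\min k_i\to\infty$, the Bernstein densities of all continuous strongly convex densities eventually have positive definite Hessian on each interior compact set if and only if $\max k_i=o(\min k_i^{\gamma})$. Here $\gamma=3/2$ if the weights are sampled from the density, and $\gamma=2$ if they are cell probabilities. For a common order $k$ and Lipschitz constant one, the smallest fixed additive correction that guarantees convexity on the whole cube has uniform size of order $k^{-1/4}$. It yields a prior on convex Bernstein densities with full uniform support among continuous convex densities.

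*Some key words:* Aliasing; Bernstein polynomial prior; Boundary layer; Convexity; Multi-dimensional Bernstein polynomial; Shape restriction.

## 1. INTRODUCTION

Bernstein polynomials supply tractable priors for unknown functions (Petrone, 1999). In one dimension they are well suited to shape restrictions, since monotone or convex coefficients give monotone or convex polynomials (Lorentz, 1986; Chang et al., 2007). In higher dimensions, convexity survives along the coordinate axes but can be lost in oblique directions. This paper measures the loss.

The question comes from Zheng et al. (2009, §6), who consider a Bernstein prior on $[0,1]^d$ with a separate order $k_i$ in each coordinate. Appealing to the convergence of second derivatives (Butzer, 1953), they suggest that a prior on convex densities will produce a convex Bernstein density with high probability once $\min k_i$ is large. The argument is valid for densities with a continuous, positive definite Hessian. A general convex density can have creases, however, and near a crease the second derivatives of its Bernstein density diverge. Convexity then depends on cancellation between large entries of the Hessian.

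Earlier work takes other directions. Sufficient conditions on the coefficients are given by Chang & Davis (1984) and Sauer (1991) for simplices, and by Floater (1994), Jüttler (1997) and Zheng et al. (2009) for tensor products. Deciding convexity of a polynomial on a box is NP-hard when the dimension is part of the input (Ahmadi & Hall, 2020). Convex polynomial approximants can be built by other methods (Shvedov, 1981), including the recent positive operators on the ball of Bondarenko et al. (2026). Two relevant mechanisms are known in other settings: smoothing with a variable bandwidth rarely preserves multivariate convexity (Janson & Tysk, 2004), and a mesh with fixed directions represents convexity poorly (Choné & Le Meur, 2001). We know of no earlier sharp bound on the negative curvature of tensor-product Bernstein polynomials of nonsmooth convex functions.

Here we obtain such a bound, uniformly in the point and the order. We then determine exactly how unequal the orders may be if strong convexity is to be inherited, and find the size of the smallest fixed correction that enforces convexity. Proofs are in the appendices.

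## 2. BERNSTEIN DENSITIES WITH CONVEX WEIGHTS

### 2·1. *Sampled and Integrated Weights*

Let $\Delta=[0,1]^d$ and $k=(k_1,\ldots,k_d)$, with every $k_i\ge3$. Put $n_i=k_i-1$ and $h_i=1/n_i$. Products and quotients of vectors are taken coordinatewise. For a function $g$ on $\Delta$, define
$$B_ng(\omega)=\sum_{j=\mathbf 0}^{n}g(j/n)\prod_{i=1}^d\binom{n_i}{j_i}\omega_i^{j_i}(1-\omega_i)^{n_i-j_i}.$$
The Bernstein density with weights $u(j)$ is
$$b_k(\omega)=\sum_{j=\mathbf 1}^k u(j)\prod_{i=1}^d\beta(\omega_i;j_i,k_i-j_i+1),$$
where $\beta$ denotes the Beta density. It equals $B_ng$ when $k_1\cdots k_d\,u(j)=g\{(j-\mathbf 1)/n\}$. We call the weights convex if this holds for some convex $g$.

A convex density $g$ generates convex weights in two natural ways. *Sampled weights* are proportional to $g\{(j-\mathbf 1)/n\}$. *Integrated weights*, used by Zheng et al. (2009), are the probabilities under $g$ of the cells $\prod_i((j_i-1)/k_i,j_i/k_i]$. They give $b_k=B_ng_k$, where
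$$g_k(\omega)=\int_\Delta g\{(n\omega+y)/k\}\,dy$$
is convex and has no larger Lipschitz constant than $g$.

Let $\mathcal G$ be the class of convex functions on $\Delta$ with Euclidean Lipschitz constant at most one. Dividing a member of $\mathcal G$ by $d^{1/2}$ and adding a constant makes $B_ng$ a Bernstein density, so normalization does not affect the orders of magnitude below.

We call $g$ strongly convex if $g-\mu|\omega|^2/2$ is convex for some $\mu>0$. For a symmetric matrix, $H[v,w]=v^{\mathsf T}Hw$, and $\lambda_{\min}$ is the least eigenvalue. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$.

### 2·2. *Two Examples*

Take $d=2$ and $g\propto1+(\omega_1-\omega_2)^2$. For either kind of weights, the Hessian $H$ of $b_k$ satisfies
$$H_{11}H_{22}=(1-h_1)(1-h_2)H_{12}^2,\qquad H_{12}\ne0.$$
Thus $b_k$ is never convex, although $g$ is smooth, positive and convex.

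Next take a common order $k$ and $g=|\omega_1-\omega_2|$. At the origin, the pure and mixed second differences of the coefficients are $0$ and $-2/(k-1)$ for sampling, and $1/(3k)$ and $-4/(3k)$ for integration. The least eigenvalue there is of order $-k$. Adding a fixed multiple of $|\omega|^2$ cannot repair this, so strong convexity is also insufficient on the closed cube.

## 3. NEGATIVE CURVATURE OF BERNSTEIN POLYNOMIALS

Each coordinate has two length scales at $\omega$: the lattice spacing $h_i$ and the bandwidth
$$\sigma_i=\{h_i^2+h_i\omega_i(1-\omega_i)\}^{1/2}.$$
Our basic inequality involves only interactions between distinct coordinates.

**PROPOSITION 1.** *For all $d\ge1$, $g\in\mathcal G$, $\omega\in\Delta$ and $v\in\mathbb R^d$,*
$$\nabla^2B_ng(\omega)[v,v]\ \ge\ -C_d\sum_{i\ne l}\frac{h_i^2}{\sigma_i\sigma_l^2}\,v_l^2. \tag{1}$$

For $d=1$ the sum is empty, and (1) is the classical preservation of convexity. In higher dimensions it leads to the exact order of the worst case.

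**THEOREM 1.** *Let $d\ge2$. Uniformly over $n_1,\ldots,n_d\ge2$ and $\omega\in\Delta$,*
$$\sup_{g\in\mathcal G}\big[-\lambda_{\min}\{\nabla^2B_ng(\omega)\}\big]\ \asymp\ \Gamma_n(\omega):=\max_{i\ne l}\ \frac1{\sigma_i}\min\Big(1,\frac{h_i}{\sigma_l}\Big)^2. \tag{2}$$

A single crease, almost parallel to axis $l$, attains this order. It stays between two adjacent lattice columns for several bandwidths. The coefficients then record its mixed derivative but miss its second derivative along the columns.

For a common degree $n$, put $t_i=1/n+\omega_i(1-\omega_i)$, and let $t_{(1)}\le t_{(2)}$ be the two smallest values. Then
$$\Gamma_n(\omega)=n^{-1/2}\,t_{(1)}^{-1}\,t_{(2)}^{-1/2}.$$
In the interior, individual entries of the Hessian can be of order $n^{1/2}$, but its negative eigenvalues are $O(n^{-1/2})$.

If $g-\mu|\omega|^2/2\in\mathcal G$, the Hessian of $B_ng$ is positive definite wherever $\Gamma_n/\mu$ is sufficiently small, and it can be indefinite wherever this ratio is sufficiently large. For fixed $\mu$, the region of possible failure therefore has width of order $n^{-1/2}$ along the facets and $n^{-1/3}$ along the faces of codimension two.

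## 4. EVENTUAL CONVEXITY

With unequal orders, refining one coordinate exposes the coarser lattice in another. At a fixed interior point, (2) has order $\max_{i\ne l}\min(n_i^{1/2},\,n_ln_i^{-3/2})$, which need not tend to zero. Integration over cells cancels the leading part of this effect, so the two kinds of weights have different thresholds.

**THEOREM 2.** *Let $d\ge2$, and let $k$ run through a sequence of orders with $\min k_i\to\infty$. Put $\gamma=3/2$ for sampled weights and $\gamma=2$ for integrated weights. In each case the following are equivalent.*

*(i) $\max k_i=o(\min k_i^{\gamma})$.*

*(ii) For every continuous strongly convex density on $\Delta$ and every compact $D\subset(0,1)^d$, the Hessian of $b_k$ is eventually positive definite throughout $D$.*

*(iii) For every strongly convex density that is twice continuously differentiable on a neighbourhood of the boundary in $\Delta$, the density $b_k$ is eventually convex on all of $\Delta$.*

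Under (i), smoothness is thus needed only near the boundary. When (i) fails, one fixed density violates both (ii) and (iii). The examples of §2·2 show that neither strong convexity nor the boundary hypothesis can simply be deleted from (iii).

## 5. A CONVEX BERNSTEIN POLYNOMIAL PRIOR

Zheng et al. (2009) note that it is unclear how to sample from their sufficient conditions for convexity. An alternative is to generate arbitrary convex weights and add a correction that depends on them only through a Lipschitz constant.

Take a common degree $n=k-1$, and put
$$t(x)=1/n+x(1-x),\qquad q_n(t)=t^{-1}\{n^{-1/4}+n^{1/4}(1+n^{1/2}t)^{-2}\}.$$
Let $\ell_r(j)=(r-j)_+$ for $r\le n/2$ and $\ell_r(j)=(j-r)_+$ otherwise. Define
$$e_j=\frac1{n(n-1)}\sum_{r=1}^{n-1}q_n\{t(r/n)\}\ell_r(j),\qquad
\Psi_n(\omega)=\sum_{i=1}^d\sum_{j=0}^ne_j\binom nj\omega_i^j(1-\omega_i)^{n-j}.$$

**THEOREM 3.** *Let $d\ge2$ and $n_1=\cdots=n_d=n\ge2$.*

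*(i) There is a constant $C_d^*$ such that $B_ng+C_d^*\Psi_n$ is convex on $\Delta$ for every $g\in\mathcal G$. Moreover, $0\le\Psi_n\lesssim n^{-1/4}$.*

*(ii) If $\Psi\in C^2(\Delta)$ and $B_ng+\Psi$ is convex for every $g\in\mathcal G$, then $\max\Psi-\min\Psi\gtrsim n^{-1/4}$.*

The correction must be larger than the approximation error, which is $O(n^{-1/2})$. Its size is forced by creases running almost parallel to a facet, at a distance of order $n^{-1/2}$ from it.

**COROLLARY 1.** *Let $k\ge3$ have positive probability at every such integer. Independently, let $g$ be a random convex density with finite Lipschitz constant $L$, whose law charges every uniform neighbourhood of every continuous convex density. Set*
$$u(j)\ \propto\ g\{(j-\mathbf 1)/n\}+C_d^*L\sum_{i=1}^de_{j_i-1}.$$
*Then $b_k$ is always a convex density, and its law charges all the same neighbourhoods.*

For example, $g$ may be the positive part of the maximum of a Poisson number of affine functions with independent Gaussian coefficients, conditioned to be nonzero and then normalized.

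## 6. FURTHER DISCUSSION

For nonsmooth convex densities, the balance between the orders matters as well as their size, and so does the rule that produces the weights. Two points remain open here. First, we have not evaluated $C_d^*$, as an implementation of Corollary 1 would require. Second, the upper bounds in Theorems 1 and 3 cover integrated weights, but the lower bounds concern the class of all convex weights. For integrated weights we have found the threshold in Theorem 2, but not the exact pointwise analogue of (2).

## APPENDIX 1: PROOF OF PROPOSITION 1

We first compare the binomial kernel with a smooth one. The tools are B-spline smoothing (Schoenberg, 1946) and the argument of Glaeser (1963) for the derivative of a nonnegative function.

Fix $n\ge2$ and $x\in[0,1]$, and put
$$s=\{1+nx(1-x)\}^{1/2},\qquad\theta=x-\tfrac12,\qquad\Phi(y)=s^{-1}\{1+(y-nx)^2/s^2\}^{-1}.$$
Let $P_m$ be the Binomial$(m,x)$ law and $U$ the uniform law on $[-1/2,1/2]$. Let $K$ be either $P_n$ or $P_n*U$, and write $K^{[r]}=n^{-r}\partial_x^rK$.

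**LEMMA 1.** *There is a $C^3$ probability density $\rho$, positive exactly on a bounded open interval, with*
$$|\rho^{(r)}|\lesssim s^{-r}\Phi\quad(0\le r\le3),\qquad(\rho^{(r)})^2\lesssim s^{-2r}\rho\Phi\quad(r=1,2). \tag{3}$$
*For $r=0,1,2$, both $K^{[r]}$ and $\tilde K^{[r]}=(-1)^r(\rho+r\theta\rho')^{(r)}$ have total variation $O(s^{-r})$. In the sense of distributions,*
$$K^{[r]}-\tilde K^{[r]}=\psi_r'',\qquad|\psi_r|\lesssim s^{-r}\Phi, \tag{4}$$
*with $\psi_r$ compactly supported. If $K=P_n*U$, $x$ lies in a fixed compact subset of $(0,1)$ and $n$ is large, one can also arrange that $|\psi_0|\lesssim s^{-1}\Phi$, with all constants depending on that subset.*

*Proof.* The centred Bernoulli characteristic function $\phi$ satisfies, on $[-\pi,\pi]$,
$$|\phi(\xi)|\le e^{-2x(1-x)\xi^2/\pi^2},\qquad|\phi'(\xi)|\le x(1-x)|\xi|,\qquad|\phi''(\xi)|\le x(1-x).$$
Hence $|(\phi^n)^{(l)}|\lesssim s^le^{-cs^2\xi^2}$ for $l\le2$ and some $c>0$. Fourier inversion, used directly and after two integrations by parts, shows that
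$$\text{the $r$th difference of the mass function of $P_n$ is }O(s^{-r}\Phi)\qquad(0\le r\le3). \tag{5}$$
The boundary terms cancel by periodicity. Bounded shifts change $\Phi$ by bounded factors, and (5) also holds for $P_{n-m}$ when $m$ is bounded.

Let $J=U^{*8}$, $f=P_{n-m}*J$ and $\rho=f*\nu$. For the general assertion take $m=2$ and $\nu=\delta_{2x}$. The argument also allows any bounded $m\ge2$ and a uniform law $\nu$ with mean $mx$ and bounded support. Derivatives of $J$ are differences of lower-order B-splines, so (5) gives the first part of (3), for both $f$ and $\rho$. The total variation bounds follow from this and (5).

Write $f=f_1*f_2$, dividing the binomial trials and the factors of $J$ as equally as possible. Each $f_i$ obeys the same bounds up to order two, with its own envelope $\Phi_i$ of scale comparable to $s$. For $|u|\le s$,
$$0\le f_i(y+u)\le f_i(y)+uf_i'(y)+Cu^2s^{-2}\Phi_i(y).$$
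Taking $|u|$ to be a small multiple of $s(f_i/\Phi_i)^{1/2}$ gives $(f_i')^2\lesssim s^{-2}f_i\Phi_i$. Now $f'=f_1'*f_2$ and $f''=f_1'*f_2'$, while $\Phi_1*\Phi_2\lesssim\Phi$ by stability of the Cauchy law. Cauchy–Schwarz gives the second part of (3) for $f$, and then for $\rho$.

Below, $\kappa$ denotes a bounded function of bounded support that may change at each occurrence. Apart from a factor $1-1/n$ when $r=2$, $K^{[r]}$ is $(\delta_1-\delta_0)^{*r}*P_{n-r}$ convolved with $\delta_0$ or $U$. Both $\delta_0-J$ and $U-J$ annihilate affine functions, and so have the form $\kappa''$. By (5), replacing the last factor by $J$ makes an error of the form (4).

The result of this replacement is $(-1)^r(f*\nu_r)^{(r)}$, where $\nu_r$ is $P_{m-r}$ convolved with $r$ uniform laws on $[0,1]$. Its mean is $mx-r\theta$, so $\nu_r-\nu-r\theta\nu'=\kappa''$. Passing to $\tilde K^{[r]}$ therefore contributes $\pm f^{(r)}*\kappa=O(s^{-r}\Phi)$ to $\psi_r$. The omitted factor contributes $O(\Phi/n)=O(s^{-2}\Phi)$ to $\psi_2$. This proves (4).

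For the last assertion, fix $m$ so that $mx(1-x)>1$ on the given subset. Choose the width of $\nu$ so that $J*\nu$ and $P_m*U$ have equal variance. Then $P_m*U-J*\nu=\kappa''$ annihilates quadratics, and its Fourier transform vanishes at every nonzero multiple of $2\pi$. Hence the transform of $\kappa$ vanishes on $2\pi\mathbb Z$, and $\sum_j\kappa(y-j)=0$. It follows that
$$\psi_0(y)=\sum_j\big(P_{n-m}\{j\}-P_{n-m}\{\lfloor y\rfloor\}\big)\kappa(y-j)=O\{s^{-1}\Phi(y)\}.\qquad\square$$

*Proof of Proposition 1.* Assume $d\ge2$ and $v\ne0$, and let $H=\nabla^2B_ng(\omega)$. Extend $g$ to $\mathbb R^d$ by $\inf_{u\in\Delta}\{g(u)+|\cdot-u|\}$, which is convex and 1-Lipschitz. Since $H$ depends continuously on finitely many values of $g$, we may mollify and assume that $g$ is smooth.

Put $c(y)=g(y/n)$ and $M=\nabla^2c$. Apply Lemma 1 to $P_{n_i}$ at $x=\omega_i$, marking its objects with the subscript $i$. Then $s_i=\sigma_i/h_i$. Put $w_i=n_iv_i$ and $\varepsilon_i=h_i/s_i$, so that the sum in (1) is $\sum_{i\ne l}\varepsilon_i(w_l/s_l)^2$.

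The matrix $M$ is positive semidefinite and $\int M_{ii}\,dy_i\le2h_i$. Therefore, whatever the values of the other coordinates,
$$\int M_{ii}\Phi_i\,dy_i\le2\varepsilon_i,\qquad\iint|M_{il}|\Phi_i\Phi_l\,dy_i\,dy_l\lesssim(\varepsilon_i\varepsilon_l)^{1/2}\quad(i\ne l). \tag{6}$$
With $r_m=1_{\{m=i\}}+1_{\{m=l\}}$, we have
$$H[v,v]=\sum_{i,l}w_iw_l\int c\ d\Big(\bigotimes_mK_m^{[r_m]}\Big). \tag{7}$$
By (4) and (6), replacing $K_m$ by $\tilde K_m$ changes the $(i,l)$ term by
$$O\{\varepsilon_m|w_iw_l|/(s_is_l)\}, \tag{8}$$
whether or not other coordinates have already been replaced.

Suppose that the coordinates in a set $I$ have been replaced. Put $\rho=\prod_{i\in I}\rho_i$, and define vectors by $a_i=w_i$ and $z_i=w_i\theta_i\partial_i\rho$ for $i\in I$, with other entries zero. Integrating by parts over these coordinates, the sums of terms with one and with two indices in $I$ become, respectively,
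$$\int(\rho a+z)\cdot\nabla c,\qquad\int\{\rho M[a,a]+2M[z,a]\}+O\Big(\sum_{i\in I}\varepsilon_iw_i^2/s_i^2\Big). \tag{9}$$
The remainder is $\sum_{i\ne l}w_iw_l\theta_i\theta_l\int M_{il}\,\partial_i\partial_l\rho$, bounded by (3) and (6).

*Step 1: smoothing all coordinates but one.* Relabel so that $|w_l|/s_l$ is largest at $l=d$, and scale $v$ so that $(n_d-1)v_d=1$. Then $w_d=(1-h_d)^{-1}\in(1,2]$ and
$$\delta:=\sum_{i<d}|w_i|/s_i\lesssim1/s_d\le1.$$
It suffices to prove $H[v,v]\ge-C\mathcal E$, where
$$\mathcal E=s_d^{-2}\sum_{i<d}\varepsilon_i+\delta^2\varepsilon_d.$$
Call a quantity negligible if it is $O(\mathcal E)$. In particular, $\delta^2\varepsilon_i$ is negligible for every $i$, and so is $\delta s_d^{-1}(\varepsilon_i\varepsilon_d)^{1/2}$ for $i<d$.

Take $I=\{1,\ldots,d-1\}$. The errors (8) are negligible. From now on, $y$ denotes the first $d-1$ coordinates, $\tau$ the last, and $e$ the last unit vector. Put $\Phi=\prod_{i<d}\Phi_i$, $A=a\cdot\nabla$ and $R=-A\rho$. By (3),
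$$|z|\lesssim\delta\Phi,\qquad|Az|+|AR|\lesssim\delta^2\Phi,\qquad|z|^2+R^2+(AR)^2\lesssim\delta^2\rho\Phi. \tag{10}$$
Define $F_r(\tau)=\int\rho A^rc\,dy$ and $Z_r(\tau)=\int z\cdot\nabla A^rc\,dy$. By (7) and (9),
$$\frac{H[v,v]}{w_d}=w_dK_d^{[2]}F_0+2K_d^{[1]}(F_1+Z_0)+(1-h_d)K_d^{[0]}(F_2+2Z_1)+O(\mathcal E). \tag{11}$$

Replacing $1-h_d$ by one costs $O(h_d\sum_{i<d}w_i^2\varepsilon_i)$, which is negligible. Indeed, if $s_i\le s_d$, then $|w_i|\le2$ and $h_d\le s_d^{-2}$. Otherwise,
$$h_dw_i^2\varepsilon_i=(w_i/s_i)^2\varepsilon_d\,h_is_is_d\le\delta^2\varepsilon_d.$$

*Step 2: the remaining coordinate.* Let $X=N+1+T$, where $N$ is Binomial$(n_d-2,\omega_d)$ and $T$ is independent with density $1-|t|$ on $[-1,1]$. The density of $X$ is $O(\Phi_d)$. Conditioning on $N$ shows that, for smooth $F$,
$$\begin{aligned}
w_dK_d^{[2]}F&=EF''(X),\\
K_d^{[1]}F&=E\{F'(X)+(\theta_d+T/2)F''(X)\},\\
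K_d^{[0]}F&=E\{F(X)+2\theta_dF'(X)\}+O\Big(\int|F''|\Phi_d\Big).
\end{aligned}\tag{12}$$
The first two identities follow from
$$EF''(T)=F(1)-2F(0)+F(-1),\qquad E\{2F'(T)+TF''(T)\}=F(1)-F(-1).$$
The third is exact for affine functions given $N$, and Taylor's formula bounds its remainder.

We also have the cruder formulas
$$K_d^{[1]}F=EF'(X)+O\Big(s_d^{-1}\int|F'|\Phi_d\Big),\qquad K_d^{[0]}F=EF(X)+O\Big(\int|F'|\Phi_d\Big). \tag{13}$$
For the first, both sides integrate $F'$ on $[j,j+1]$ against averages of $\mathrm{pr}(N=j)$ and $\mathrm{pr}(N=j-1)$, so (5) applies. The second is exact for constants given $N$.

Apply (12) to the $F_r$ and (13) to the $Z_r$. Integration by parts in $y$ gives
$$F_1''=\int RM_{dd},\quad F_2'=\int RM[a,e],\quad F_2''=-\int(AR)M_{dd},$$
$$Z_0'=\int M[z,e],\qquad Z_1'=-\int M[Az,e].$$
All remainders are negligible by (6) and (10). Up to $O(\mathcal E)$, (11) is therefore
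$$E\int\Big[\{\rho+(2\theta_d+T)R\}M_{dd}+2(\rho+\theta_dR)M[a,e]+\rho M[a,a]+2M[z,a+e]\Big]dy, \tag{14}$$
with $M$ evaluated at $(y,X)$.

*Step 3: cancelling the first-order lattice effect.* The term $TRM_{dd}$ is too large to discard. To offset it, put $\zeta=R\rho^2/(\rho^2+R^2)$ where $\rho>0$, and $\zeta=0$ elsewhere. This function is Lipschitz and compactly supported. Direct calculation gives
$$|\zeta|\le\min(\rho/2,|R|),\quad|R-\zeta|\le R^2/\rho,\quad|A\zeta|\lesssim|AR|+\min(|R|,R^2/\rho). \tag{15}$$

Let $S(t)=(1-|t|)^{-1}\int_t^1u(1-|u|)\,du$, so that $0\le S\le1$. Integration by parts gives $E\{TF(X)\}=E\{S(T)F'(X)\}$. Taking $F=\int\zeta A^2c\,dy$, we obtain
$$E\int\{T\zeta M[a,a]+S(T)(A\zeta)M[a,e]\}\,dy=0.$$
Subtract this from (14). With $V=a+e$, the integrand becomes
$$\alpha M[V,V]+2M[V,Q]+\{T(R-\zeta)+S(T)A\zeta\}M_{dd},$$
where
$$\alpha=\rho-T\zeta\ge\rho/2,\qquad Q=z+\{\theta_dR+T\zeta-S(T)A\zeta/2\}e.$$

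The integrand vanishes almost everywhere on $\{\rho=0\}$. Elsewhere, (10) and (15) show that $|Q|^2\lesssim\delta^2\rho\Phi$ and that the coefficient in braces multiplying $M_{dd}$ is $O(\delta^2\Phi)$. Since $M$ is positive semidefinite, the first two terms sum to at least $-M[Q,Q]/\alpha$. The integrand is thus at least $-C\delta^2\Phi\operatorname{tr}M$. By (6), (14) is at least $-C\delta^2\sum_i\varepsilon_i$, which is negligible. $\square$

## APPENDIX 2: PROOF OF THEOREM 1

The polynomial $\partial_lB_ng$ has Bernstein coefficients bounded by one. Differentiating it in coordinate $i$ and using (5) gives
$$|H_{il}|\lesssim1/\max(\sigma_i,\sigma_l)\qquad\text{for all }i,l. \tag{16}$$
Fixing some coordinates of $\omega$ turns $B_ng$ into the Bernstein polynomial of a convex 1-Lipschitz function of the others. Hence (1) applies to each principal submatrix, with the sum restricted accordingly.

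*Proof of the upper bound.* Suppose that $h_i\ge\sigma_l$ for some $l\ne i$. Then $1/\sigma_i\le\Gamma_n$, so row and column $i$ are $O(\Gamma_n)$ by (16). Delete all such rows and columns. For the remaining submatrix, every coefficient in (1) is at most $\Gamma_n$. $\square$

The lower bound follows by applying the next lemma to each ordered pair of coordinates, with the largest permitted $\eta$, and dividing $g$ by $\sqrt2$.

**LEMMA 2.** *There are constants $c_1,c_2,c_3\in(0,1]$ with the following property. Let $m\in\{0,\ldots,n_1-1\}$ satisfy $m\le n_1\omega_1\le m+1$, let $0<\eta\le c_1\min(1,h_1/\sigma_2)$, and put*
$$g(y)=\{y_1-(m+\tfrac12)h_1-\eta(y_2-\omega_2)\}_+.$$
*Then $v=(c_2\eta,1,0,\ldots,0)$ satisfies $\nabla^2B_ng(\omega)[v,v]\le-c_3\eta^2/\sigma_1$.*

*Proof.* Put $\lambda=\eta h_2/h_1\le c_1/s_2$. The coefficients are
$$h_1\{j_1-m-\tfrac12-\lambda(j_2-n_2\omega_2)\}_+.$$
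Their mixed differences are nonpositive. They equal $-h_1\lambda$ when $j_1=m$ and both $j_2$ and $j_2+1$ are within $1/(2\lambda)$ of $n_2\omega_2$.

For small $c_1$, Chebyshev's inequality gives the latter event probability at least $1/2$ under Binomial$(n_2-1,\omega_2)$. Also, $m$ is a mode of Binomial$(n_1-1,\omega_1)$, so its probability is at least a constant times $1/s_1$. Hence $H_{12}\le-c\eta/\sigma_1$, with $c>0$ independent of $c_1$.

For each $j_1$, the second differences in $j_2$ are nonnegative and sum to at most $h_1\lambda$. They vanish except within distance two of the crease, which lies at distance $|j_1-m-1/2|/\lambda$ from $n_2\omega_2$. By (5),
$$H_{22}\lesssim\frac{n_2^2h_1\lambda}{s_1}\sum_{j_1}\frac{s_2\lambda^2}{(j_1-m-1/2)^2}\lesssim\frac{c_1\eta^2}{\sigma_1}.$$
Together with (16), this gives
$$H[v,v]\le(Cc_2^2-2cc_2+Cc_1)\eta^2/\sigma_1.$$
Choose $c_2$ small, and then $c_1$ smaller. $\square$

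## APPENDIX 3: PROOF OF THEOREM 2

Write $n_-=\min n_i$ and $n_+=\max n_i$. We ignore the positive normalizing factor for sampled weights, so that both constructions are linear in $g$. Constants may now depend on $g$, on $D$ and on the sequence of orders.

*Proof that (i) implies (ii) and (iii).* First let $g\in\mathcal G$, $\omega\in D$ and $|v|=1$. We claim that $H[v,v]\ge-o(1)$ uniformly. For sampled weights this follows from Theorem 1, since $\Gamma_n\lesssim n_+n_-^{-3/2}$.

For integrated weights, (6)–(9) hold with $K_i=P_{n_i}*U$ and $c(y)=g\{(y+\mathbf 1/2)/k\}$, after extension and mollification as before. On $D$ we have $s_i\asymp n_i^{1/2}$, $\varepsilon_i\asymp n_i^{-3/2}$ and $|w_i|/s_i\lesssim n_i^{1/2}$.

Replace all $d$ kernels. If $m\notin\{i,l\}$, the last assertion of Lemma 1 improves (8) by a factor $1/s_m$, giving $O(n_+/n_-^2)$. If $m\in\{i,l\}$, then (8) is $O(n_+^{1/2}/n_-)$. What remains is the second expression in (9), whose integrand is at least
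$$-M[z,z]/\rho\ge-d\sum_iz_i^2M_{ii}/\rho.$$
By (3) and (6), that expression is at least $-C\sum_i\varepsilon_iw_i^2/s_i^2\ge-C'n_-^{-1/2}$. The claim follows.

Now let $g=g_0+\mu|\omega|^2/2$, with $g_0$ continuous and convex. Near $D$, $g_0$ agrees with a convex Lipschitz function on $\mathbb R^d$. By Hoeffding's inequality, the difference contributes $O(n_+^2e^{-cn_-})=o(1)$ to the Hessian on $D$. The quadratic term contributes a matrix tending to $\mu$ times the identity. This proves (ii).

Each Hessian entry is a binomial average of scaled second differences of the coefficients. If $g$ is $C^2$ near the boundary, the same tail bound gives uniform convergence to $\nabla^2g$ on a smaller neighbourhood of the boundary. Together with (ii), this proves (iii). $\square$

*Proof that (ii) and (iii) each imply (i).* Suppose that (i) fails. Passing to a subsequence and relabelling, assume $n_1=n_-$ and $n_2=n_+\ge c_0n_1^\gamma$, where $c_0>0$. We first find a fixed convex Lipschitz $g_0$, points $\omega$ tending to the centre of $\Delta$, and vectors $v=(v_1,1,0,\ldots,0)$ with $|v_1|\le1$, such that
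$$\limsup H[v,v]<0. \tag{17}$$
All coordinates of $\omega$ after the second are $1/2$.

*Sampled weights.* Thin the sequence so that its $r$th value of $n_1$ is increasing and at least $16^r$. Put $\eta_r=c_4n_1^{-1/4}$, with $c_4$ small enough for Lemma 2 to apply. This is possible because $h_1/\sigma_2\ge c_0^{1/2}n_1^{-1/4}$.

Let $\varphi$ be the continuous function equal to $1/2$ on $[1/2,1]$ and having slope $\eta_r$ on
$$I_r=[\tfrac12-2^{-r},\ \tfrac12-2^{-r-1}]\qquad(r\ge1).$$
It is concave, so $g_0(y)=\{y_1-\varphi(y_2)\}_+$ is convex and Lipschitz.

For large $r$, $\varphi$ increases by more than $h_1$ over the middle third of $I_r$. Choose $\omega_2$ there so that $\omega_1:=\varphi(\omega_2)$ has the form $(m+1/2)h_1$. On the strip $y_2\in I_r$, $g_0$ coincides with the function of Lemma 2. The difference contributes $O\{n_2^2\exp(-cn_24^{-r})\}=o(1)$ to the Hessian. Since $\eta_r^2/\sigma_1$ is bounded away from zero, (17) follows.

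*Integrated weights.* Take $g_0(y)=\{y_1-1/2-\eta(y_2-1/2)\}_+$ and $v_1=\eta$, for a small fixed $\eta>0$. Let $k_iY_{i,r}$ be the sum of a Binomial$(n_i-r,\omega_i)$ variable and $r+1$ independent uniforms on $[0,1]$. For $r\le2$,
$$\partial_{\omega_i}^rEF(Y_{i,0})=\{1+O(1/k_i)\}EF^{(r)}(Y_{i,r}),$$
with a factor that does not depend on $F$.

Let $f_r$ be the density of $k_1Y_{1,r}$, and put $X(y)=k_1\{1/2+\eta(y-1/2)\}$ and $X_r=X(Y_{2,r})$. Applying the formula to the distributional derivatives of $g_0$, and using $f_r=O(k_1^{-1/2})$, gives
$$H[v,v]=\eta^2k_1E\{f_2(X_0)-2f_1(X_1)+f_0(X_2)\}+o(1).$$
The $X_r$ can be coupled within $O(k_1/k_2)=O(1/k_1)$ of each other. By (5), $f_1$ and $f_2$ have Lipschitz constants $O(1/k_1)$. We may therefore use $X_2$ in all three terms.

Let $p_j$ be the Binomial$(n_1-2,\omega_1)$ probabilities. For $0<u<1$, the values $f_0(j+u)$, $f_1(j+u)$ and $f_2(j+u)$ are averages of $p_j,p_{j-1},p_{j-2}$. Their mean lags are $2\omega_1$, $\omega_1+1-u$ and $3/2-u$, respectively. By (5),
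$$(f_0-2f_1+f_2)(j+u)=(\tfrac12-u)(p_j-p_{j-1})+O(k_1^{-3/2}). \tag{18}$$

Take $m=\lfloor k_1/2\rfloor$ and $\omega_1=1/2+k_1^{-1/2}$, and choose $\omega_2$ so that $X(\omega_2)=m+3/4$. The local limit theorem gives $p_m\asymp k_1^{-1/2}$, while $p_m/p_{m-1}=1+4k_1^{-1/2}+O(1/k_1)$. Thus (18) is at most $-c/k_1$ within $1/8$ of $m+3/4$, and at most $C/k_1$ everywhere, with absolute constants. Finally,
$$E(X_2-m-3/4)^2\le C\eta^2k_1^2/k_2\le C'\eta^2/c_0.$$
For small $\eta$, Chebyshev's inequality gives (17).

*Completion in both cases.* Let $y_0$ be the centre of $\Delta$. Choose a smooth $\chi$ with values in $[0,1]$, equal to one for $|y-y_0|\le1/4$ and to zero for $|y-y_0|\ge1/3$. Put
$$g_1=\chi g_0+C(|y-y_0|^2-1/64)_+^3.$$
The distributional Hessian of $\chi g_0$ is $\chi\nabla^2g_0$ plus a bounded matrix supported in $1/4\le|y-y_0|\le1/3$. For large $C$, therefore, $g_1$ is convex. It is also smooth near the boundary.

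The difference $g_1-g_0$ is Lipschitz, vanishes near $y_0$, and has distributional Hessian bounded above. Its contributions to $H_{11}$ and $H_{12}$ are consequently $O(n_1e^{-cn_1})$, and its contribution to $H_{22}$ is at most $Ce^{-cn_1}$. So (17) holds for $g_1$. It persists after adding a sufficiently small positive multiple of $|y|^2$, adding a constant and normalizing. The resulting density violates (ii) and (iii). $\square$

## APPENDIX 4: PROOFS OF THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3(i).* Here $\sigma_i^2=t_i/n$, and the coefficients in (1) are $n^{-1/2}t_i^{-1/2}t_l^{-1}$. Let $I=\{i:t_i<n^{-1/2}\}$, and write $v=v'+v''$, with $v'$ supported on $I$ and $v''$ on its complement. Put $W=n^{-1/4}\sum_{l\notin I}v_l^2/t_l$. Proposition 1 on the complement gives
$$Y:=H[v'',v'']+CW\ge0.$$

Fix $i\in I$ and apply Proposition 1 to $i$ together with the complement. That submatrix becomes positive semidefinite after adding a diagonal matrix with entries $O(n^{-1/4}/t_i)$ at $i$ and $O\{(nt_i)^{-1/2}/t_l\}$ at $l\notin I$. Cauchy–Schwarz for this matrix, with (16) and $1/n\le t_i<n^{-1/2}$, gives
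$$\Big(\sum_{l\notin I}H_{il}v_l\Big)^2\lesssim(n/t_i)^{1/2}\{Y+n^{-1/4}t_i^{-1/2}W\}\lesssim\frac{n^{1/4}}{t_i}(Y+W).$$
Consequently,
$$2|H[v',v'']|\le Y+W+Cn^{1/4}\sum_{i\in I}v_i^2/t_i.$$
By (16), $|H[v',v']|\lesssim\sum_{i\in I}v_i^2/\sigma_i\le n^{1/4}\sum_{i\in I}v_i^2/t_i$. Combining the three blocks yields
$$H[v,v]\ge-C\sum_iq_n(t_i)v_i^2. \tag{19}$$

The Hessian of $\Psi_n$ is diagonal. Its $i$th entry is $Eq_n\{t(N/n)\}$, where $N-1$ is Binomial$(n-2,\omega_i)$. We have
$$Et(N/n)\le2/n+\min(\omega_i,1-\omega_i)\le2t_i.$$
Since $q_n$ is convex and decreasing, the entry is at least $q_n(2t_i)\ge q_n(t_i)/8$. With (19), this proves convexity. Finally, $0\le\ell_r\le\min(r,n-r)\le2nt(r/n)$, so
$$0\le e_j\lesssim\frac1n\sum_{r=1}^{n-1}\Big[n^{-1/4}+n^{1/4}\{1+n^{1/2}t(r/n)\}^{-2}\Big]\lesssim n^{-1/4}.\qquad\square$$

*Proof of Theorem 3(ii).* Taking $g=0$ shows that $\Psi$ is convex. Put $t_0=n^{-1/2}/4$, and consider the rectangle $\omega_1\in[t_0,2t_0]$, $\omega_2\in[1/3,2/3]$, with all other coordinates $1/2$. There $\sigma_1\asymp n^{-3/4}$ and $\sigma_2\asymp n^{-1/2}$. Lemma 2 with $\eta\asymp n^{-1/2}$ shows that, at every point of the rectangle,
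$$n^{-1/4}\lesssim\nabla^2\Psi[v,v]\lesssim n^{-1}\partial_1^2\Psi+\partial_2^2\Psi.$$
Let $\Omega=\max\Psi-\min\Psi$. Convexity gives $|\partial_1\Psi|\le\Omega/t_0$ and $|\partial_2\Psi|\le3\Omega$ on the rectangle. The averages of $\partial_1^2\Psi$ and $\partial_2^2\Psi$ over it are therefore $O(n\Omega)$ and $O(\Omega)$. Hence $\Omega\gtrsim n^{-1/4}$. $\square$

*Proof of Corollary 1.* The weights are nonnegative, and $b_k$ is proportional to $B_ng+C_d^*L\Psi_n$. This function is convex by Theorem 3 and lies within $O(Ln^{-1/4})$ of $g$ uniformly. Given a continuous convex density $g_0$ and $\epsilon>0$, choose $L_0$ so that the event $\{\|g-g_0\|_\infty<\epsilon/2,\ L\le L_0\}$ has positive probability. On this event the normalizing constant tends uniformly to one, so $\|b_k-g_0\|_\infty<\epsilon$ for every sufficiently large $k$. Independence of $k$ and $g$ completes the proof. $\square$
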